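# How Much Does the Winner Reveal? A Short Proof of the Exact Privacy of Generalized Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An election that announces its true winner still hides individual votes, provided that the observer is uncertain about the other votes. Liu, Lu, Xia, and Zikas quantified this protection for generalized scoring rules that satisfy canceling-out, monotonicity, and local stability. Their main theorem says that with $n$ uniformly random votes the exact privacy parameter is $\Theta(1/\sqrt n)$, and that it is exponentially small when the vote distribution avoids the hyperplanes of the rule.

In this work we give a short, self-contained proof of this theorem, with a better exponent. We express the privacy loss as a correlation between the winner and the vote counts, and bound it from below by swapping two counts. The only results we use without proof are the inequalities of Cauchy–Schwarz, Markov, and Hoeffding.

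## 1 Introduction

Even when ballots are collected in perfect secrecy, the outcome of an election says something about them. Suppose that an observer wants to know which of two rankings you submitted, and sees only the winner. How well can the observer tell the two cases apart? For a deterministic rule the worst-case answer is discouraging, since your vote may decide the election. Distributional differential privacy (in short, DDP) [2] gives a more informative answer by treating the other votes as random.

Liu, Lu, Xia, and Zikas [4,5] introduced *exact* DDP, which asks for the best privacy parameter that a mechanism achieves. Their main result [4, Theorem 8] determines its order for a large class of generalized scoring rules (GSRs) [11].

The proof in [4] splits the winning region of a candidate into lattice segments, called trails, and sums the probabilities of the pivotal profiles at their ends. This takes three lemmas and eight claims on top of the trails theorem. It uses Stirling's formula, the multivariate central limit theorem, and a bound on the inverse of a covariance matrix. The difficulty is that pivotal profiles form a thin set, whose probability tends to zero and has to be estimated up to a constant factor. Can one avoid this set altogether?

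### 1.1 Contributions

We show that one can.

**Theorem 1 (Informal, see Theorem 2).** *Suppose that a GSR announces the winner of $n$ i.i.d. votes, and that every ranking has positive probability. Then its exact privacy parameter is:*

1. *always $O(1/\sqrt n)$;*
2. *$O(e^{-d^2n})$, where $d$ is the distance from the vote distribution to the nearest hyperplane of the rule;*
3. *$\Omega(1/\sqrt n)$, if the votes are uniform and the rule satisfies canceling-out, monotonicity, and local stability.*

We start from a standard observation: fixing one vote to be $x$ is the same as weighting each histogram by its number of $x$ votes. Part 1 then follows from Cauchy–Schwarz. Part 2 is a direct application of Hoeffding's inequality.

Our main contribution is the proof of Part 3. We compare a histogram with its *mirror image*, in which the counts of two rankings are swapped. This turns the observer's advantage into a constant times $\mathbb E[G]/n$, where $G$ is nonnegative by monotonicity. It then suffices to show that $G\ge2\sqrt n$ on one ball of *constant* probability. Local stability and canceling-out supply the ball, and a second-moment calculation bounds its probability. We never locate a pivotal profile or estimate the probability of an individual histogram, and we use no limit theorem.

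### 1.2 Organization

Section 2 fixes the notation. Section 3 proves two elementary lemmas, and Section 4 states and proves the theorem. Appendix A reviews related work and the origin of our tools. Appendix B, which the proof does not need, concerns a misplaced square in the exponent displayed in [4].

## 2 Preliminaries and Notation

Fix a set $\mathcal C$ of $m\ge2$ candidates. A *vote* is one of the $q=m!$ rankings of $\mathcal C$, and we index the coordinates of $\mathbb R^q$ by rankings. We write $e_x$ for the unit vector of ranking $x$, $\mathbf 1$ for the all-ones vector, $u=\mathbf 1/q$ for the uniform distribution, and $\|\cdot\|$ for the Euclidean norm. A *profile* is a histogram $P\in\mathbb Z_{\ge0}^q$. It is an *$n$-profile* if its coordinate sum $|P|$ equals $n$.

**Definition 1 (Generalized Scoring Rule [11,6]).** A GSR $r$ is given by a finite nonempty set $H$ of nonzero vectors in $\mathbb R^q$ and a function $g_H:\{+,0,-\}^H\to\mathcal C$. The winner at $P\in\mathbb R^q_{\ge0}$ is
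$$r(P)=g_H\big((\operatorname{sign}(h\cdot P))_{h\in H}\big).$$

In particular, a GSR is *scale invariant*: $r(\lambda P)=r(P)$ for all $\lambda>0$.

The votes $X_1,\dots,X_n$ are drawn independently from a fixed distribution $\pi$, whose smallest and largest probabilities are $\pi_{\min}>0$ and $\pi_{\max}$. Their histogram is $N$.

**Definition 2 (Exact DDP [4]).** Announcing the winner of $r$ is $(0,\delta)$-DDP if $\delta\ge\delta_\pi(n)$, and $(0,\delta)$-*exact* DDP if $\delta=\delta_\pi(n)$, where
$$\delta_\pi(n)=\max_{S\subseteq\mathcal C,\ x,\,y}\ \Big[\Pr(r(N)\in S\mid X_1=x)-\Pr(r(N)\in S\mid X_1=y)\Big].\tag{1}$$

The definition in [2] instead compares the winner with the output of a simulator that sees only the other votes. Its optimal parameter lies between $\delta_\pi(n)/2$ and $\delta_\pi(n)$, so the theorem holds for either definition. Indeed, the simulator's output is independent of $X_1$, so the triangle inequality gives the lower bound. Filling in a fixed vote and running $r$ gives the upper bound.

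We use Hoeffding's inequality [3] in the following form. If $Y_1,\dots,Y_n$ are i.i.d., take values in an interval of length $\ell$, and have mean at least $d>0$, then $\Pr(\sum_iY_i\le0)\le\exp(-2nd^2/\ell^2)$.

## 3 Two Facts about Random Histograms

The first fact removes the conditioning from (1).

**Lemma 1 (Fixing one vote).** *For every real function $f$ on profiles and every ranking $x$,*
$$\mathbb E[f(N)\mid X_1=x]=\mathbb E\Big[f(N)\,\frac{N[x]}{n\pi[x]}\Big].$$

*Proof.* By symmetry among the voters, $\mathbb E\big[f(N)\,\mathbb I[X_i=x]\big]=\pi[x]\,\mathbb E[f(N)\mid X_1=x]$ for every $i$. Sum over $i$. □

The second fact says that under uniform votes, a ball of radius $2\sqrt n$ has constant probability whenever its center is within $O(\sqrt n)$ of the mean. Subscripts indicate the vote distribution.

**Lemma 2 (Balls near the mean).** *Let $p$ be a distribution over rankings, and let $A$ be the event $\|N-np\|<2\sqrt n$. Then*
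$$\Pr\nolimits_u(A)\ge\tfrac12\exp\big(-qn\|p-u\|^2\big).$$

*Proof.* We have $\mathbb E_p\|N-np\|^2=\sum_xnp[x](1-p[x])\le n$, so $\Pr_p(A)\ge3/4$ by Markov's inequality. The likelihood ratio $L=\prod_{i}(q\,p[X_i])$ satisfies
$$\mathbb E_u[L^2]=(q\|p\|^2)^n=(1+q\|p-u\|^2)^n\le\exp(qn\|p-u\|^2).$$
By Cauchy–Schwarz, $\frac12\le\Pr_p(A)^2=\big(\mathbb E_u[L\,\mathbb I_A]\big)^2\le\mathbb E_u[L^2]\,\Pr_u(A)$. □

## 4 Exact Privacy of Generalized Scoring Rules

We first recall the three hypotheses of [4].

**Definition 3 (Canceling-out, monotonicity, and local stability).** A GSR $r$ satisfies:

- *canceling-out* if $r(P+\mathbf 1)=r(P)$ for every profile $P$;
- *monotonicity* if the winner still wins after being raised in one vote, with the order of the other candidates unchanged;
- *local stability* if there are a candidate $a$, a ranking $W$, a ranking $V$ obtained from $W$ by raising $a$, a point $P^*\in\mathbb R^q_{\ge0}$, and $\gamma>0$, such that every $P\in\mathbb R^q_{\ge0}$ with $\|P-P^*\|_\infty<\gamma$ satisfies
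$$r(P)\ne a\qquad\text{and}\qquad r\big(P+P[W](e_V-e_W)\big)=a.\tag{2}$$

Condition (2) says that $a$ loses, but wins once all $W$ votes are changed to $V$. The neighborhood includes fractional profiles, as in [4], where the condition is also applied to rescaled histograms.

**Theorem 2 (Exact DDP of GSRs).** *Let $r$ be a GSR, let $\pi_{\min}>0$, and let $d=\min_{h\in H}|h\cdot\pi|/\|h\|$.*

1. *For every $n\ge1$, $\ \delta_\pi(n)\le1/\sqrt{2\pi_{\min}n}$.*
2. *For every $n\ge1$, $\ \delta_\pi(n)\le(|H|/\pi_{\min})\,e^{-d^2n}$.*
3. *If $r$ satisfies canceling-out, monotonicity, and local stability, then $\delta_u(n)=\Omega(1/\sqrt n)$.*

*Hence a rule with these three properties is $(0,\Theta(1/\sqrt n))$-exact DDP under uniform votes, and is $\big(0,O(\min\{e^{-d^2n},1/\sqrt n\})\big)$-DDP under $\pi$.*

*Proof of Part 1.* Fix $S$ and $x\ne y$, and let $f(P)=\mathbb I[r(P)\in S]$. The variable
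$$Z=\frac{N[x]}{n\pi[x]}-\frac{N[y]}{n\pi[y]}$$
is an average of $n$ independent variables with mean $0$ and variance $1/\pi[x]+1/\pi[y]\le2/\pi_{\min}$. By Lemma 1 and Cauchy–Schwarz, the difference in (1) equals
$$\mathbb E[f(N)Z]=\mathbb E\big[(f(N)-\tfrac12)Z\big]\le\tfrac12\sqrt{\mathbb E[Z^2]}\le\frac1{\sqrt{2\pi_{\min}n}}.\qquad\square$$

*Proof of Part 2.* We may assume $d>0$. Rescale each $h\in H$, changing its sign and adjusting $g_H$ if necessary, so that $\|h\|=1$ and $h\cdot\pi\ge d$. The variables $h[X_i]$ have mean at least $d$, and any two coordinates of $h$ differ by at most $\sqrt2$. Hoeffding's inequality therefore gives $\Pr(h\cdot N\le0)\le e^{-d^2n}$.

If $h\cdot N>0$ for all $h\in H$, then $r(N)=r(\pi)$. So for every $x$,
$$\Pr(r(N)\ne r(\pi)\mid X_1=x)\le\frac{\Pr(r(N)\ne r(\pi))}{\pi[x]}\le\frac{|H|}{\pi_{\min}}e^{-d^2n}=:\eta .$$
The two probabilities in (1) both lie in $[1-\eta,1]$ if $r(\pi)\in S$, and both lie in $[0,\eta]$ otherwise. □

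*Proof of Part 3.* Take $a,W,V,P^*,\gamma$ from Definition 3. Replacing $(P^*,\gamma)$ by $(P^*+\frac\gamma2\mathbf 1,\frac\gamma2)$, we may assume that every coordinate of $P^*$ is at least $\gamma$. Let $v=e_V-e_W$ and $f(P)=\mathbb I[r(P)=a]$. By monotonicity, $f(P+jv)$ is nondecreasing in the integer $j$, as long as $P+jv$ is a profile.

For a profile $P$, define
$$D(P)=P[W]-P[V],\qquad\overline P=P+D(P)\,v,\qquad G(P)=D(P)\big(f(\overline P)-f(P)\big).$$
The mirror image $\overline P$ is $P$ with the counts of $V$ and $W$ swapped. By monotonicity, $G(P)\ge0$ for every $P$.

Under uniform votes, $\overline N$ has the same distribution as $N$, and $D(\overline N)=-D(N)$. Hence $\mathbb E[D(N)f(\overline N)]=-\mathbb E[D(N)f(N)]$. Taking $S=\{a\}$, $x=V$, and $y=W$ in (1), Lemma 1 gives
$$\delta_u(n)\ \ge\ -\frac qn\,\mathbb E[D(N)f(N)]\ =\ \frac q{2n}\,\mathbb E[G(N)].\tag{3}$$

**Claim 1.** *For all large $n$ there is a distribution $p$ with $\|p-u\|=O(1/\sqrt n)$ such that $G(P)\ge2\sqrt n$ for every $n$-profile $P$ with $\|P-np\|<2\sqrt n$.*

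*Proof.* We scale the stable neighborhood by a factor $\lambda$, pad it with $k$ copies of every ranking, and change $t$ votes from $V$ to $W$. Let $\lambda$ be the least real number with $\lambda\ge2\sqrt n/\gamma$ for which $k=(n-\lambda|P^*|)/q$ is an integer. Set
$$t=\big\lceil\lambda(P^*[V]+\gamma)\big\rceil,\qquad np=k\mathbf 1+\lambda P^*-tv .$$
Both $\lambda$ and $t$ are $O(\sqrt n)$, and $k=n/q-O(\sqrt n)$, so $\|p-u\|=O(1/\sqrt n)$. The coordinates of $p$ sum to $1$. Thus for large $n$, $p$ is a distribution and $k\ge0$.

Let $P$ be as in the claim, and consider the integer vector $Q=P-k\mathbf 1+tv$. Since $Q-\lambda P^*=P-np$, we have $\|Q/\lambda-P^*\|_\infty<\gamma$. In particular, $Q$ is a profile and $Q[V]<t$. By (2) and scale invariance, $f(Q)=0$ and $f(Q+Q[W]v)=1$. Adding $k\mathbf 1$ to both profiles and using canceling-out, we get
$$f(P+tv)=0,\qquad f\big(P+(t+Q[W])v\big)=1 .$$
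Moreover,
$$D(P)=2t+Q[W]-Q[V]>t+Q[W].$$
Monotonicity now gives $f(P)=0$ and $f(\overline P)=1$. Therefore $G(P)=D(P)>t\ge\lambda\gamma\ge2\sqrt n$. □

By Claim 1 and Lemma 2, $G(N)\ge2\sqrt n$ with probability $\Omega(1)$. Since $G\ge0$, we have $\mathbb E[G(N)]=\Omega(\sqrt n)$, and (3) gives $\delta_u(n)=\Omega(1/\sqrt n)$. □

**Comparison with the statement in [4].** We read the distance in [4, Theorem 8] as Euclidean distance and its polynomial term as $\sqrt{1/n}$, as the proof there does. The exponential term has the form $\exp(-d^2n/\kappa)$, and its derivation [4, Lemma 9] has $\kappa=3q^2\pi_{\max}$. Part 2 gives $\kappa=1$. Since $q\pi_{\max}\ge1$, this improves on that value, and also on the smaller value $3q\pi_{\max}$.

In the text of Theorem 8 from which we worked, the square sits on the other factor, so that $\kappa=3q\pi_{\max}^2$. Part 2 covers this reading whenever $3q\pi_{\max}^2\ge1$. In general it is false, as Appendix B shows, so we regard it as a misprint.

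## A Related Literature

**Exact privacy of voting rules.** Apart from the explicit constants and the improved exponent, Theorem 2 is due to Liu et al. [4]; see [5] for the conference version. We keep one idea from their proof: scale a locally stable neighborhood by about $\sqrt n$, and use canceling-out to place it near the uniform profile. The mirror identity (3), together with the shift by $t$ that puts $P$ and $\overline P$ on opposite sides of the winning threshold, replaces their analysis of trails and pivotal profiles. We know of no earlier proof of the theorem along these lines.

**Influence in large elections.** Xia and Conitzer [11] introduced GSRs. Mossel et al. [6] described them by hyperplanes and studied the limiting power of coalitions of size $c\sqrt n$. Xia [9,10] obtained tight bounds on the probabilities of ties and of coalitional influence from general theorems about random histograms in polyhedra, with Hoeffding's inequality handling the exponential case. For a monotone rule, $\delta_u(n)$ is at least a pivot probability, so those theorems suggest another route to Part 3 when the hyperplanes are integral. They cover much more general distributions, but their proofs contain the thin-set estimates that we avoid.

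**Origin of the tools.** Likelihood-ratio identities such as Lemma 1 are standard in the shuffle model of privacy [1,8]. For two candidates, the link between influence and correlation with the vote count is classical, as is the resulting $O(1/\sqrt n)$ bound [7, Chapter 2]. Part 1 adapts that argument. Lemma 2 is the usual second-moment change of measure from the theory of contiguity. Symmetrizing a correlation to make it pointwise nonnegative, as in (3), is the device behind Chebyshev's sum inequality.

## B Exact Privacy of Generalized Scoring Rules (Cont'd)

**Proposition 1 (The misplaced square).** *There are a GSR with all three properties of Definition 3 and a distribution $\pi$ with $\pi_{\min}>0$ for which $\delta_\pi(n)$ is not $O\big(\exp(-d^2n/(3q\pi_{\max}^2))\big)$.*

*Proof.* Let $m=10$ and $K=1900$, so that $K^2\le q=3628800$. Let $T$ be a ranking with $a$ first and $b$ last, and let $T'$ be its reverse. Put $h[T]=K$ and $h[T']=-K$. For every other ranking $x$, put $h[x]=1$ if $x$ prefers $a$ to $b$, and $h[x]=-1$ otherwise. The rule elects $a$ if $h\cdot P>0$, and $b$ otherwise.

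Canceling-out holds because $h\cdot\mathbf 1=0$. Monotonicity holds because raising $a$ in a vote never decreases its $h$-value, and raising $b$ never increases it. For local stability, take $P^*=e_{T'}$ and $W=T'$, obtain $V$ by raising $a$ to the top, and let $\gamma$ be small.

Let $\pi[x]=1/(2q)$ if $x$ prefers $a$ to $b$, and $\pi[x]=3/(2q)$ otherwise. Then $|h\cdot\pi|\ge1/2$ and $\|h\|^2\le3q$, so
$$\frac{d^2}{3q\pi_{\max}^2}\ge\frac1{12q}\cdot\frac{4q}{27}=\frac1{81}.$$

Call a block of $\ell=2K+1=3801$ votes *balanced* if its first vote is $T$, none of the other $2K$ votes is $T$ or $T'$, and exactly $K/2$ of those $2K$ votes prefer $a$ to $b$. The $h$-values in a balanced block sum to zero. Since $K/2$ is the mode of $\mathrm{Bin}(2K,1/4)$, a block is balanced with probability
$$\frac1{2q}\Big(1-\frac2q\Big)^{2K}\Pr\big(\mathrm{Bin}(2K,\tfrac14)=\tfrac K2\big)\ \ge\ \frac1{4q\ell}\ >\ e^{-25}.$$

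Let $n=1+j\ell$, and split the votes $X_2,\dots,X_n$ into $j$ blocks. Changing $X_1$ from $T'$ to $T$ never turns a win for $a$ into a loss. When all blocks are balanced, it turns a loss into a win. Hence $\delta_\pi(n)\ge e^{-25j}\ge e^{-n/152}$ for all such $n$, and so $\delta_\pi(n)$ is not $O(e^{-n/81})$. □
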